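# A Thin Slice of the Evidence: What Hard Classifiers Must Lose Under Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label shift, class proportions are often estimated by counting the predictions of a classifier and inverting its confusion matrix. This method is less efficient than maximum likelihood, and the gap has been attributed to the information that hard predictions discard. How much of the gap remains when the classifier is chosen as well as possible has been an open question. We determine the answer in the worst case. Consider $k$ classes, a model with $m\ge k$ outputs, and a soft confusion matrix whose smallest eigenvalue is at least $e^{-L}$, where $L\ge\log(4k^2)$. To match maximum likelihood, the best model needs a sample larger by a factor
$$\Theta\Big(1+\frac{k}{\log(1+m/L)}\Big).$$
This holds for the generalized variance whenever $m\ge k$, and for all quadratic losses simultaneously whenever $m\ge2k$. With exactly $k$ outputs, a single classifier is within a factor $O(kL^2\log(kL))$ of the Cramér–Rao bound for every quadratic loss. Our main construction treats the outputs as players dividing a cake and maximizes a determinantal analogue of the Nash welfare.

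## 1 Introduction

In *label shift*, the proportions of the classes change between training and deployment, while the distribution of the features within each class stays the same. Adapting a model then requires estimating the new proportions from unlabeled data.

Two methods dominate. The first counts how often a classifier predicts each label and corrects the counts with the inverse of the confusion matrix. It is known as the adjusted count, or *black box shift estimation* (BBSE) [10, 14]. The second maximizes the likelihood, using calibrated class probabilities [2, 17]. Garg et al. [11] put the two in a common framework and traced the weaker performance of BBSE to the information lost by coarse predictions.

This explanation leaves the size of the loss open. BBSE accepts any classifier with an invertible confusion matrix, and a classifier trained for accuracy has no reason to be good for counting. A better choice might remove nearly all of the gap. It is also conceivable that, on badly conditioned problems, every choice loses a power of the condition number.

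We show that the truth lies in between. Some problems force every classifier to lose a factor almost linear in the number of classes, whereas bad conditioning costs only logarithmic factors. We also determine how the loss decreases when the model is given more outputs than there are classes.

Our main tool is a view of the problem as the division of a resource. Each output receives a piece of the feature space, and each piece is informative about one direction in the space of class proportions. The pieces compete for the same points, yet together they must cover every direction. We resolve this competition by putting prices on the points.

## 2 Understanding the Loss of Information

We begin with a concrete case.

**Example 1.** You monitor $k$ strains of a pathogen with a panel of $k$ markers. A test returns $\xi\in\{-1,1\}^k$, where $\xi_i=1$ means that marker $i$ fired. Let $\bar\xi$ be the average of the coordinates. For strain $i$, the outcome $\xi$ has probability
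$$2^{-k}\big(1+(\xi_i-\bar\xi)/2\big).$$
So the marker of the true strain fires about three times out of four, and any other marker about half of the time. The strains happen to be equally common, but you do not know this.

The laboratory reports one strain per test. It uses a rule of maximum accuracy: choose uniformly among the indices that maximize $\xi_i$. As we compute in Section 7, you then need about $k$ times as many tests as you would with the full panels. You may ask the laboratory to use any other rule, provided that it still reports one of $k$ labels. How much can you save?

We call the factor by which the sample must grow the *inefficiency* of the rule. The rest of the paper bounds the inefficiency of the best rule, for arbitrary class distributions.

## 3 Related Works and Contributions

### 3.1 On Label Shift

Lipton et al. [14] bound the error of BBSE through the conditioning of the confusion matrix of a given classifier. Garg et al. [11] give a corresponding bound for maximum likelihood, and Li et al. [13] construct confidence regions from a confusion matrix. These results take the predictor as given.

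Vaz et al. [21] optimize a real-valued statistic for moment matching, and Tian et al. [20] study its semiparametric efficiency. Tasche [19] computes the variance of maximum likelihood for two classes. To our knowledge, the best efficiency available to a multiclass model with a limited number of outputs has not been determined.

A direct argument, recalled in Theorem 4, gives a classifier with inefficiency at most $e^L$. Theorems 1 and 2 replace this exponential dependence by a polynomial one. Theorem 3 gives the lower bound, and Corollary 1 states the resulting sharp rate.

### 3.2 On Quantization

The closest results concern two distributions. Bhatt et al. [6] show that, for a binary label, logarithmically many levels preserve a constant fraction of the mutual information. For $k$ labels, their bound is a power of that logarithm with exponent proportional to $k$. Pensia et al. [16] prove a tight reverse data processing inequality for the Hellinger distance between two distributions.

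Both works use geometrically spaced thresholds and hard instances with many scales, and we use these ideas too. Our difficulty is that a whole information matrix has to be preserved, with about one output per dimension.

In the opposite direction, Barnes et al. [4] bound the trace of the Fisher information after quantization to $m$ levels. Their bound is $O(\log m)$ for sub-Gaussian scores and $O(m)$ for scores of bounded variance. Theorem 3 combines their geometric approach with many scales. Theorem 1 gives a guarantee in the reverse direction for every bounded score.

### 3.3 On Cake-Cutting and Design

The link between decision rules and divisions of a measure space goes back to Dvoretzky, Wald and Wolfowitz [7]. Favier and Calders [9] formulate it for multiclass confusion matrices, including distributions with atoms. Barbanel [3] shows that a super envy-free division exists exactly when the measures are linearly independent. This is also the condition for an invertible confusion matrix to exist, and Theorem 2 is a quantitative form of the latter fact.

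Several of our ingredients are borrowed. Prices that support an optimal division appear in [8, 22]. Exchange arguments for determinants are standard in matrix approximation and experimental design [12, 15], and the use of two spectral barriers comes from [5]. Lemma 4 quantizes length and direction separately, as in [18]. The Appendix flattens vectors with random signs, as in [1].

## 4 Notation & Definitions

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 4.1 Label Shift

**Definition 1 (Problem).** A *label shift problem* consists of linearly independent probability measures $P_1,\dots,P_k$ on a space $X$, with $k\ge2$, and a probability vector $q$ with positive entries. The $P_i$ are known. We estimate $q$ from $n$ independent draws from $Q=\sum_iq_iP_i$.

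We write $\mathbb E$ for expectation under $Q$, and $\eta_i=q_i\,dP_i/dQ$ for the class probabilities. The *soft confusion matrix* is $\mathbb E[\eta\eta^\top]$, and $\sigma>0$ is its smallest eigenvalue. The problem is *$L$-conditioned* if $\sigma\ge e^{-L}$.

**Definition 2 (Model).** A *model with $m$ bins* is a tuple $h=(h_1,\dots,h_m)$ of nonnegative measurable functions with sum $1$. On input $x$, it outputs $j$ with probability $h_j(x)$. Its *confusion matrix* is $M_{ij}=\int h_j\,dP_i$.

The model is a *hard classifier* if $m=k$. It is *deterministic* if each $h_j$ takes values in $\{0,1\}$.

For a hard classifier with invertible $M$, BBSE returns $\hat q=M^{-\top}\hat\alpha$, where $\hat\alpha$ lists the observed frequencies of the outputs.

### 4.2 Efficiency

Put $d=k-1$. The span of $\eta_1,\dots,\eta_k$ in $L^2(Q)$ has dimension $k$ and contains the constants. Choose an orthonormal basis $(1,S_1,\dots,S_d)$ of it. The *score* $S=(S_1,\dots,S_d)$ satisfies
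$$\mathbb E S=0,\qquad \mathbb E[SS^\top]=I.$$

The equation $\sum_iq_i'P_i=(1+\langle\theta,S\rangle)Q$ defines affine coordinates $\theta\in\mathbb R^d$ on the vectors $q'$ with sum $1$. The truth is $\theta=0$, where the Fisher information is $I$. The Cramér–Rao bound is therefore $I/n$, and maximum likelihood attains it asymptotically.

For a measurable $\varphi\colon X\to[0,1]$ and a model $h$, define
$$\Gamma(\varphi)=\frac{\mathbb E[\varphi S]\,\mathbb E[\varphi S]^\top}{\mathbb E\varphi},\qquad D(\varphi)=\mathbb E[\varphi SS^\top],\qquad G(h)=\sum_j\Gamma(h_j),$$
with $\Gamma(\varphi)=0$ if $\mathbb E\varphi=0$. Both $\Gamma$ and $D$ are homogeneous of degree one. Cauchy–Schwarz gives $\Gamma(\varphi)\preceq D(\varphi)$, so $G(h)\preceq I$.

**Lemma 1.** Consider an $L$-conditioned problem.

1. We have $|S|^2\le e^L$ almost surely, and $L\ge\log k$.
2. The Fisher information of the output of $h$ is $G(h)$.
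3. For a hard classifier, $M$ is invertible if and only if $G(h)$ is. In that case BBSE is unbiased, and its covariance in the coordinates $\theta$ is $G(h)^{-1}/n$ for every $n$.

*Proof.* Since $(1,S)$ is an orthonormal basis,
$$1+|S|^2=\eta^\top\mathbb E[\eta\eta^\top]^{-1}\eta\le1/\sigma.$$
Taking expectations gives $k\le1/\sigma$, which completes the first point.

Let $\alpha_j=\mathbb Eh_j$ and $z_j=\mathbb E[h_jS]$. Under $\theta$, output $j$ has probability $\alpha_j+\langle\theta,z_j\rangle$. This proves the second point.

For the third, both invertibility conditions say that these probabilities determine $\theta$. Here we use that the rows of $M$ sum to $1$, so every vector in the kernel of $M^\top$ has sum $0$. BBSE solves $\hat\alpha_j=\alpha_j+\langle\hat\theta,z_j\rangle$. Since $\sum_jz_j=0$, it follows that
$$G(h)\hat\theta=\sum_j\hat\alpha_jz_j/\alpha_j.$$
The right side is an average of $n$ independent vectors with mean $0$ and covariance $G(h)$. ∎

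For $m>k$, the covariance $G(h)^{-1}/n$ is attained asymptotically by maximum likelihood on the bin counts.

**Definition 3 (Inefficiency).** With $G=G(h)$, let
$$\mathrm{vol}(h)=(\det G)^{-1/d},\qquad \mathrm{avg}(h)=\frac{\operatorname{tr}G^{-1}}d,\qquad \mathrm{worst}(h)=\|G^{-1}\|_{\mathrm{op}}.$$
All three are infinite if $G$ is singular.

The first is the classical comparison of generalized variances: it is the factor by which $n$ must grow to give confidence ellipsoids of the same volume. The second compares the expected $\chi^2$ errors of the fitted mixture. The third bounds the ratio of risks for every quadratic loss at once, including $|\hat q-q|^2$. By the inequalities between means,
$$1\le \frac d{\operatorname{tr}G}\le\mathrm{vol}(h)\le\mathrm{avg}(h)\le\mathrm{worst}(h).\tag{1}$$

Our models depend on $q$, but a rough guess of it is enough.

**Lemma 2.** If each $q_i$ changes by a factor at most $\kappa$, then each inefficiency of a fixed model changes by a factor at most $\kappa^2$.

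*Proof.* In a direction $v$ with $\sum_iv_i=0$, the two Fisher informations are
$$\int\frac{(\sum_iv_i\,dP_i)^2}{dQ}\qquad\text{and}\qquad\sum_j\frac{(M^\top v)_j^2}{(M^\top q)_j}.$$
Each changes by a factor at most $\kappa$. By the min-max principle, each eigenvalue of $G$ changes by a factor at most $\kappa^2$. ∎

## 5 Connecting Label Shift and Cake-Cutting

The matrix $G(h)$ depends on $h$ only through its confusion matrix. We may therefore work with randomized models, because of the following result.

**Theorem (Dvoretzky, Wald and Wolfowitz [7]).** If $P_1,\dots,P_k$ are atomless, then every model has the same confusion matrix as some deterministic model with the same number of bins.

When there are atoms, a model is a deterministic division of $X\times[0,1)$, with an independent uniform second coordinate [9].

We call a measurable function $\varphi\colon X\to[0,1]$ a *piece*. An *allocation* is a tuple of pieces $\varphi_1,\dots,\varphi_T$ whose *leftover* $w=1-\sum_j\varphi_j$ is nonnegative. For an allocation we write
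$$A=\sum_j\Gamma(\varphi_j),\qquad B=\sum_jD(\varphi_j).$$
The matrix $A$ is the information collected, and $B$ records how much cake has been used in each direction. Putting the leftover in one more bin gives a model with $T+1$ bins and $G\succeq A$.

We will never use more than half of the cake in any direction. The next lemma enforces this with prices.

**Lemma 3 (Prices).** Suppose that $B\prec I/2$. Let $R=(I/2-B)^{-1}$, and define the *price* of a piece $\psi$ by
$$p(\psi)=\operatorname{tr}(RD(\psi))=\mathbb E[\psi\,S^\top RS].$$

1. We have $D(w)\succeq I/2$. Pieces whose sum is at most $w$ have total price at most $2d+2\operatorname{tr}(RB)$.
2. Let $\psi\le w$, and replace any $\varphi_j$ by $\psi'=\psi/(1+2p(\psi))$. The result is an allocation whose matrix $B'$ satisfies $B'\prec I/2$ and
$$\det(I/2-B')\ge\tfrac12\det(I/2-B).$$

*Proof.* We have $D(w)=I-B$. The total price is at most $\operatorname{tr}R$, and $R(I/2-B)=I$ gives $\operatorname{tr}R=2d+2\operatorname{tr}(RB)$.

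For the second point, $H=R^{1/2}D(\psi')R^{1/2}$ is positive semidefinite with trace less than $1/2$. Moreover,
$$I/2-B'\succeq R^{-1/2}(I-H)R^{-1/2}.$$
The claim follows from $\det(I-H)\ge1-\operatorname{tr}H$. ∎

We also need to know that the leftover contains informative pieces. Define the *shells*
$$X_\ell=\{r_\ell/2<|S|\le r_\ell\},\qquad r_\ell=2^{\ell-1},\qquad 1\le\ell\le\Lambda:=1+\lceil L/\log4\rceil.$$
They cover $\{|S|>1/2\}$ up to a null set. Since $L\ge\log2$, we have $\Lambda\le4L$.

Let $\mu_\nu$ be the expected maximum of $\nu\ge2$ independent standard normal variables. We use two standard facts: $\mu_\nu^2\ge c\log\nu$, and the variance of this maximum is at most $1$.

**Lemma 4 (Random cuts).** Suppose that $D(w)\succeq I/2$, and let $\nu\ge2$. There is a random family of $\nu\Lambda$ pieces, with sum at most $w$, whose total information $\sum\Gamma(\psi)$ has expectation $\succeq\gamma_\nu I$, where
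$$\gamma_\nu=\frac{\mu_\nu^2}{64(d+\mu_\nu^2)}.$$

*Proof.* See the Appendix. ∎

Lemma 4 controls only an expectation, and each realization could miss some direction entirely. We will take just one piece from the random family at a time.

## 6 How Much Information Can Be Kept

For fixed $k$ and $L$, write
$$\rho(m)=1+\frac{k}{\log(1+m/L)}.$$

**Theorem 1.** For every $L$-conditioned problem and every $m>k$, there is a model with $m$ bins such that
$$\mathrm{worst}(h)\le C\Big(\frac m{m-k}\Big)^2\rho(m).$$

*Proof.* Set
$$T=m-1,\qquad\delta=1-\frac dT,\qquad\nu=1+\Big\lceil\frac T\Lambda\Big\rceil,\qquad K=\frac{4(\nu\Lambda+8T)}{\gamma_\nu\delta}.$$
We maximize
$$F=e^{K\lambda}\det(A-\lambda I)\det(I/2-B)$$
over allocations of $T$ pieces and real numbers $\lambda$, subject to $A\succeq\lambda I$ and $B\preceq I/2$.

*Existence.* The allocations form a weakly compact subset of $L^2(Q)^T$. The maps $\mathbb E\varphi$, $\mathbb E[\varphi S]$ and $D(\varphi)$ are weakly continuous. So is $\Gamma$, because $\|\Gamma(\varphi)\|_{\mathrm{op}}\le e^L\mathbb E\varphi$ takes care of the point $\varphi=0$. Also $\lambda\le1$, and $F\to0$ uniformly as $\lambda\to-\infty$. Hence a maximizer exists.

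Empty pieces with $\lambda=-1$ give $F>0$, so both matrix inequalities are strict at the maximizer. Let $W=(A-\lambda I)^{-1}$, and let $R$ and $p$ be as in Lemma 3.

*First-order conditions.* Differentiating $\log F$ in $\lambda$ gives $\operatorname{tr}W=K$. Multiplying all pieces by $1-\varepsilon$ cannot increase $F$. Differentiating at $\varepsilon=0$ gives
$$\operatorname{tr}(RB)\le\operatorname{tr}(WA)=d+\lambda K.\tag{2}$$

We claim that $\lambda K>\delta T/2$. Suppose otherwise, so that both sides of (2) are at most $T(1-\delta/2)$. We will improve the allocation by exchanging one piece.

*A piece to give up.* Some $j$ satisfies $\operatorname{tr}(W\Gamma(\varphi_j))\le1-\delta/2$. The matrix $\Gamma(\varphi_j)$ has rank at most one. Removing it therefore keeps $A-\lambda I$ positive definite and multiplies its determinant by at least $\delta/2$. The new inverse is $\succeq W$.

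*A piece to take.* By Lemma 4, there are $\nu\Lambda$ pieces $\psi_i$, with sum at most $w$, such that
$$\sum_i\operatorname{tr}(W\Gamma(\psi_i))\ge\gamma_\nu K.$$
By Lemma 3 and (2), their total price is at most $4T$. Hence one of them satisfies
$$\frac{\operatorname{tr}(W\Gamma(\psi_i))}{1+2p(\psi_i)}\ge\frac{\gamma_\nu K}{\nu\Lambda+8T}=\frac4\delta.$$

Replace $\varphi_j$ by $\psi_i/(1+2p(\psi_i))$, keeping $\lambda$ fixed. The matrix determinant lemma and Lemma 3 show that $F$ is multiplied by at least
$$\frac\delta2\Big(1+\frac4\delta\Big)\frac12>1.$$
This contradiction proves the claim.

*The rate.* Since $\nu\Lambda\le T+8L$, the claim gives
$$A\succeq\lambda I,\qquad\lambda\ge\frac{\delta^2}{72}\,\gamma_\nu\,\frac T{T+L}.$$
If $m\ge L$, then $T/(T+L)\ge1/3$ and
$$\log\nu\ge\log\Big(1+\frac m{8L}\Big)\ge\frac18\log(1+m/L).$$
If $m<L$, then $\gamma_\nu\ge c/k$ and
$$\frac T{T+L}\ge\frac m{4L}\ge\frac14\log(1+m/L).$$
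In both cases $\lambda\ge c\delta^2/\rho(m)$. Finally, $\delta\ge(m-k)/m$, and the leftover supplies the last bin. ∎

A hard classifier has no spare bin, so this argument does not apply to it directly. We treat it separately.

**Theorem 2.** Every $L$-conditioned problem has hard classifiers $h^{(1)},h^{(2)},h^{(3)}$ such that

1. $\mathrm{vol}(h^{(1)})\le C\rho(2k)\le C\rho(k)$;
2. $\mathrm{avg}(h^{(2)})\le256(k+L)$;
3. $\mathrm{worst}(h^{(3)})\le CkL^2\log(kL)$.

*Proof.* For the first point, take the model of Theorem 1 with $2k$ bins. By the Cauchy–Binet formula,
$$\det G(h)=\sum_{|J|=d}\det\Big(\sum_{j\in J}\Gamma(h_j)\Big).$$
There are at most $4^k\le16^d$ terms. Keep the $d$ bins of the largest term and merge all the others. The resulting hard classifier has $\mathrm{vol}(h^{(1)})\le16\,\mathrm{vol}(h)\le C\rho(2k)$.

For the second point, maximize $\det A\cdot\det(I/2-B)$ over allocations of $d$ pieces with $B\preceq I/2$. A maximizer exists as before. The maximum is positive: the vectors $\mathbb E[\varphi S]$ span $\mathbb R^d$, so we can take $d$ pieces with independent vectors and scale them by $1/(4d)$.

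At the maximizer, shrinking all pieces shows that $\operatorname{tr}(RB)\le d$. By Lemma 3, the leftover has price at most $4d$.

Let $b_1,\dots,b_d$ be the basis dual to the vectors $\mathbb E[\varphi_jS]/\sqrt{\mathbb E\varphi_j}$. Then $\operatorname{tr}A^{-1}=\sum_j|b_j|^2$. Replacing $\varphi_j$ by a piece $\psi'$ multiplies $\det A$ by $b_j^\top\Gamma(\psi')b_j$. Maximality and Lemma 3 therefore give
$$b_j^\top\Gamma(\psi)b_j\le2(1+2p(\psi))\qquad\text{for every piece }\psi\le w.\tag{3}$$

Fix $j$, and put $u=b_j/|b_j|$ and $f=\langle u,S\rangle$. Consider the $2\Lambda$ pieces
$$\psi=w\,\mathbf 1\{r_\ell/2<\pm f\le r_\ell\}.$$
Each satisfies $u^\top\Gamma(\psi)u\ge(r_\ell^2/4)\,\mathbb E\psi\ge\mathbb E[\psi f^2]/4$. These lower bounds add up to
$$\tfrac14\mathbb E\big[wf^2\mathbf 1\{|f|>1/2\}\big]\ge\tfrac14\big(\tfrac12-\tfrac14\big)=\tfrac1{16}.$$
Summing (3) over these pieces yields $|b_j|^2/16\le4\Lambda+16d$. Thus $|b_j|^2\le256(L+d)$, as required.

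The third point is proved in the Appendix. ∎

## 7 When Every Model Loses Information

We now show that $\rho(m)$ cannot be improved. The construction repeats Example 1 at several signal strengths, each carrying the same share of the information.

**Theorem 3.** Let $k\ge2$ and $L\ge\log(4k^2)$. There is an $L$-conditioned problem with uniform $q$ on which, for every $m\ge k$, every model with $m$ bins has
$$\mathrm{vol}(h)\ge c\,\rho(m).$$

*Proof.* Let $N=\lfloor\log_4(e^L/k^2)\rfloor\ge1$ and $X=\{0,\dots,N-1\}\times\{-1,1\}^k$. Under $Q$, the first coordinate equals $\ell$ with probability $\pi_\ell=\pi_04^{-\ell}$. The second coordinate $\xi$ is uniform and independent of it. Note that $N\pi_0\ge1$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $\mathbf 1^\perp$, and define
$$\eta(\ell,\xi)=\frac1k\big(\mathbf 1+2^{\ell-N}\Pi\xi\big),\qquad P_i=k\eta_iQ.$$
The entries of $\eta$ are nonnegative, sum to $1$, and have mean $1/k$. Moreover,
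$$\mathbb E[\eta\eta^\top]=k^{-2}\big(\mathbf 1\mathbf 1^\top+N\pi_04^{-N}\Pi\big).$$
So $\sigma\ge4^{-N}/k^2\ge e^{-L}$. Identifying $\mathbf 1^\perp$ with $\mathbb R^d$, we can take $S=\Pi\xi/\sqrt{N\pi_\ell}$.

We use the standard level-one inequality: a function $\varphi\colon\{-1,1\}^k\to[0,1]$ with mean $a>0$ satisfies
$$|\mathbb E[\varphi\xi]|\le a\sqrt{2\log(1/a)}.\tag{4}$$
Indeed, for $v=\mathbb E[\varphi\xi]/a$, Jensen's inequality gives $e^{|v|^2}\le\mathbb E[\varphi e^{\langle v,\xi\rangle}]/a\le e^{|v|^2/2}/a$.

Fix a bin $h_j$ of mass $\alpha>0$. Put $a_\ell=\mathbb E[h_j\mid\ell]$ and $\omega_\ell=\pi_\ell a_\ell/\alpha$, so that $\sum_\ell\omega_\ell=1$. Omitting terms with $a_\ell=0$, inequality (4) gives
$$\operatorname{tr}\Gamma(h_j)\le\frac2N\Big(\sum_\ell\sqrt{\omega_\ell a_\ell\log(1/a_\ell)}\Big)^2.$$

For any $t\ge0$, the inequality $\log y\le\sqrt y$ implies $\log(1/a)\le t+\sqrt{e^{-t}/a}$. The inner sum is therefore at most
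$$\sqrt t\sum_\ell\sqrt{\omega_\ell a_\ell}+e^{-t/4}\sum_\ell(\omega_\ell a_\ell)^{1/4}.$$
The first sum is at most $(\sum_\ell a_\ell)^{1/2}$ by Cauchy–Schwarz. For the second, note that
$$\omega_\ell a_\ell\le\min(\pi_\ell/\alpha,\ \alpha/\pi_\ell).$$
It is thus bounded by two geometric series of ratio $2^{-1/2}$, whose total is less than $7$. Consequently,
$$\operatorname{tr}\Gamma(h_j)\le\frac{4t}N\sum_\ell a_\ell+\frac{196}Ne^{-t/2}.$$

For each $\ell$, the values $a_\ell$ of all the bins sum to $1$. Summing over the bins with $t=2\log(1+m/N)$ gives
$$\operatorname{tr}G(h)\le8\log(1+m/N)+196\,\frac{m/N}{1+m/N}\le204\log(1+m/N).$$

It remains to replace $N$ by $L$. We have $L\le2\log k+3N$. If $N\ge\log k$, then $L\le5N$, and so $\log(1+m/N)\le5\log(1+m/L)$. Otherwise $L\le5\log k\le5\sqrt m$, and
$$\log(1+m/N)\le2\log(1+\sqrt m)\le10\log(1+m/L).$$
The theorem now follows from (1). ∎

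Combining the upper and lower bounds gives our main result.

**Corollary 1.** Let $m\ge k\ge2$ and $L\ge\log(4k^2)$. Over $L$-conditioned problems with $k$ classes, and models with $m$ bins,
$$\sup_{\text{problems}}\ \inf_h\ \mathrm{vol}(h)=\Theta\Big(1+\frac k{\log(1+m/L)}\Big),$$
with absolute constants. If $m\ge2k$, the same holds for $\mathrm{avg}$ and $\mathrm{worst}$.

*Proof.* The lower bounds follow from Theorem 3 and (1). For $m\ge2k$, the upper bounds follow from Theorem 1 and (1). For $k\le m<2k$, add empty bins to $h^{(1)}$ and use $\rho(2k)\le\rho(m)$. ∎

We draw four consequences.

- For hard classifiers, the rate is $k/\log k$ when $L=\Theta(\log k)$, and $L$ when $L\ge k$. The cost of many classes and the cost of bad conditioning do not multiply.
- Keeping a constant fraction of the information on every problem requires $\log(1+m/L)=\Omega(k)$, and this is also sufficient. The number of bins needed is exponential in $k$, but only linear in $L$.
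- For $k=2$, the rate is $\Theta(1+L/m)$. This is the Fisher information counterpart of the binary results in [6, 16].
- Theorems 1 and 2 use only $\mathbb E[SS^\top]=I$, $|S|^2\le e^L$ and $L\ge\log2$. They therefore hold at any point of a regular $d$-parameter family whose whitened score is bounded in this way.

Some restriction on $L$ is needed in Theorem 3, since perfectly separated classes lose nothing. For balanced classes and larger $\sigma$, the loss is governed by $1/(k\sigma)$, up to a logarithm.

**Theorem 4.** The hard classifier $h=\eta$ has $\mathrm{worst}(h)\le\max_iq_i/\sigma$, which equals $1/(k\sigma)$ for uniform $q$. Conversely, if $s\ge2$ divides $k$, there is a problem with uniform $q$ and $1/(k\sigma)=4s$ on which every hard classifier has $\mathrm{vol}(h)\ge cs/\log s$.

*Proof.* See the Appendix. ∎

**Example 2 (Example 1 Revisited).** The marker panel is the problem of Theorem 3 with $N=1$, so $S=\Pi\xi$ and $\sigma=1/(4k^2)$. Let $a=\mathbb E\max_i\xi_i=1-2^{1-k}$.

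By symmetry, given that the laboratory reports $j$, the coordinate $\xi_j$ has mean $a$, and every other coordinate has mean $-a/(k-1)$. Hence
$$G=\frac{a^2k}{(k-1)^2}\,I,$$
and all three inefficiencies are asymptotic to $k$.

By Theorems 2 and 3, the best rule has $\mathrm{vol}(h)=\Theta(k/\log k)$. For confidence ellipsoids of a given volume, changing the rule saves a factor of order $\log k$ in tests, and no more.

## 8 Conclusions, Future Work and Limitations

We have determined the worst-case cost of estimating class proportions from a limited number of outputs. A loss almost linear in $k$ can be unavoidable, while a well-chosen classifier loses only logarithmic factors to bad conditioning.

The bounds are not tight in every case. For exactly $k$ outputs, only the bound on $\mathrm{vol}$ is sharp up to constants throughout the range of Corollary 1. The bound on $\mathrm{avg}$ is within $O(\log k)$ of the lower bound, and is sharp when $L\ge k$. The bound on $\mathrm{worst}$ is within $O(L^2\log(kL))$. By Theorem 1, these gaps disappear with $(1+\varepsilon)k$ outputs for any fixed $\varepsilon>0$. We do not know whether they disappear with $k$.

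Our results concern information, and we make no claim about running time. They treat the class distributions as known, which corresponds to abundant labeled source data. The models also need $q$ up to constant factors, which the source proportions provide when the shift is bounded. Learning such models efficiently from a finite source sample is a natural next problem.

## Appendix

### Proof of Lemma 4

Draw independent standard Gaussian vectors $g_1,\dots,g_\nu\in\mathbb R^d$. Let $j(x)$ be the first index maximizing $\langle g_j,S(x)\rangle$, and put
$$\psi_{\ell j}=w\,\mathbf 1_{X_\ell}\,\mathbf 1\{j(x)=j\}.$$
Fix a unit vector $u$, and let $f=\langle u,S\rangle$.

For a fixed $x$ with $S(x)\neq0$, the component of $g_{j(x)}$ along $S(x)$ is the maximum of $\nu$ standard normal variables. Its orthogonal component is an independent standard Gaussian vector. So $g_{j(x)}$ has mean $\mu_\nu S/|S|$ and covariance $\preceq I$. In particular,
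$$\mathbb E_g\langle u,g_{j(x)}\rangle=\mu_\nu\frac f{|S|},\qquad \mathbb E_g\langle u,g_{j(x)}\rangle^2\le1+\mu_\nu^2\frac{f^2}{|S|^2}.$$

Every piece $\psi$ and every real $\beta$ satisfy
$$u^\top\Gamma(\psi)u\ge2\beta\,\mathbb E[\psi f]-\beta^2\,\mathbb E\psi.$$
Apply this to $\psi_{\ell j}$ with $\beta=sr_\ell\langle u,g_j\rangle$, where $s>0$. Sum over the pieces, average over $g$, and use $|S|\le r_\ell\le2|S|$ on $X_\ell$. This gives
$$\mathbb E_g\sum_{\ell,j}u^\top\Gamma(\psi_{\ell j})u\ge2s\mu_\nu\,\mathbb E\big[wf^2\mathbf 1\{|S|>1/2\}\big]-4s^2(d+\mu_\nu^2).$$
The expectation on the right is at least $1/2-1/4=1/4$. Choosing $s=\mu_\nu/(16(d+\mu_\nu^2))$ makes the right side at least $\gamma_\nu$. ∎

### Proof of Theorem 2, third point

We first select a well-conditioned basis of $\mathbb R^d$, and then turn it into $d$ pieces.

Discard the shells of measure zero and write $Q_\ell=Q(X_\ell)$. For a bounded function $f$, let
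$$y_\ell(f)=\frac{\mathbb E[fS\mathbf 1_{X_\ell}]}{\sqrt{Q_\ell}}.$$
Bessel's inequality gives $|y_\ell(f)|^2\le\mathbb E[f^2\mid X_\ell]$. Define
$$a_\ell=y_\ell(2),\qquad H_\ell=\frac{\mathbb E[SS^\top\mathbf 1_{X_\ell}]}{r_\ell\sqrt{Q_\ell}},$$
so that $y_\ell(\langle u,S\rangle/r_\ell)=H_\ell u$. The shells cover $\{|S|>1/2\}$, and $\sum_\ell r_\ell^2Q_\ell\le4d$. Hence
$$\sum_\ell r_\ell\sqrt{Q_\ell}\,H_\ell\succeq\tfrac34I,\qquad\sum_\ell r_\ell\sqrt{Q_\ell}\le2\sqrt{d\Lambda}.\tag{5}$$

**Selecting a basis.** A *configuration* is a $d\times d$ matrix in which each column is assigned to a shell $\ell$. A column is either *plain*, of the form $H_\ell u$, or *shifted*, of the form $a_\ell+H_\ell u$, with $|u|\le1$. Each shell may have at most one shifted column.

Let $Y$ be a configuration maximizing $|\det Y|$. It exists by compactness, and it is invertible because the ranges of the $H_\ell$ span $\mathbb R^d$. We need two properties of $Y$.

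- We may assume that every shell in use has exactly one shifted column. Indeed,
$$H_\ell u=\tfrac12(a_\ell+H_\ell u)-\tfrac12(a_\ell-H_\ell u),$$
so one of these two shifted columns can replace a plain column without decreasing $|\det Y|$.
- The vectors $u$ of the plain columns of one shell are orthonormal. Otherwise they span a parallelepiped of volume in $(0,1)$, and replacing them by an orthonormal basis of their span increases $|\det Y|$.

Let $b_j^\top$ be the rows of $Y^{-1}$. Replacing column $j$ by any plain column $H_\ell u$ gives a configuration and multiplies the determinant by $\langle b_j,H_\ell u\rangle$. Hence $|H_\ell b_j|\le1$ for every $\ell$. By (5),
$$|b_j|^2\le8d\Lambda.$$

Now apply an orthogonal change of basis to the plain columns of one shell. This gives another maximizing configuration, and it applies the same change of basis to the corresponding $b_j$. The last bound therefore holds for every combination of these $b_j$ with a unit coefficient vector. For this group of columns, it follows that $\sum b_jb_j^\top\preceq8d\Lambda\,I$.

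There are at most $\Lambda$ such groups and at most $\Lambda$ shifted columns. So $(YY^\top)^{-1}\preceq16d\Lambda^2I$, and the smallest singular value of $Y$ is at least
$$\beta:=\frac1{4\Lambda\sqrt d}.$$

**Building the pieces.** Let $t=2\sqrt{\log(512\,d\Lambda^3)}\ge1$. Consider a shell $\ell$ with $s\ge1$ columns. Let $u_1$ be the vector of its shifted column, and $u_2,\dots,u_s$ those of its plain columns. Put $f_i=\langle u_i,S\rangle/r_\ell$. On $X_\ell$,
$$|f_1|\le1,\qquad\sum_{i\ge2}f_i^2\le1.$$

Take an $s\times s$ orthogonal matrix $O$ whose first column is constant, equal to $s^{-1/2}$, and whose entries are at most $\sqrt{2/s}$ in absolute value. The discrete cosine transform provides one. With independent uniform signs $\epsilon_i$, define
$$\zeta_j=\sqrt s\sum_{i\ge2}O_{ji}\epsilon_if_i,$$
and let $\bar\zeta_j$ be $\zeta_j$ clipped to $[-t,t]$. The pieces for this shell are
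$$\varphi_j=\frac{\mathbf 1_{X_\ell}}{4s}\Big(2+f_1+\frac{\bar\zeta_j}t\Big),\qquad j=1,\dots,s.$$
Each takes values in $[0,1/s]$, so the pieces of all the shells form an allocation of $d$ pieces. Since $\mathbb E\varphi_j\le Q_\ell/s$,
$$\Gamma(\varphi_j)\succeq z_jz_j^\top,\qquad z_j=\frac{y_\ell(2+f_1+\bar\zeta_j/t)}{4\sqrt s}.$$

Let $Z$ be the $d\times d$ matrix of all these vectors, and let $Z^\circ$ be the same matrix without clipping. If $Y_\ell$ lists the columns of shell $\ell$, the corresponding block of $Z^\circ$ is
$$\tfrac14\,Y_\ell\operatorname{diag}(1,\epsilon_2/t,\dots,\epsilon_s/t)\,O^\top.$$
For every choice of signs, the smallest singular value of $Z^\circ$ is thus at least $\beta/(4t)$.

**The effect of clipping.** For each $x\in X_\ell$, Hoeffding's inequality gives $\Pr_\epsilon(|\zeta_j|>v)\le2e^{-v^2/4}$. Therefore
$$\mathbb E_\epsilon(\zeta_j-\bar\zeta_j)^2\le\int_0^\infty4v\,e^{-(t+v)^2/4}\,dv\le8e^{-t^2/4}.$$
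Using the bound on $|y_\ell(f)|$ and summing over the columns, we find a choice of signs with
$$\|Z-Z^\circ\|_F^2\le\frac{8\Lambda e^{-t^2/4}}{16t^2}=\frac{\beta^2}{64t^2}.$$
For these signs, the smallest singular value of $Z$ is at least $\beta/(8t)$. Adding the leftover gives a hard classifier with $G\succeq ZZ^\top$, and so
$$\mathrm{worst}(h)\le1024\,d\Lambda^2t^2\le CkL^2\log(kL).\qquad∎$$

### Proof of Theorem 4

Write $\Sigma=\mathbb E[\eta\eta^\top]$. For a unit vector $u$, we have $\langle u,S\rangle=\langle v,\eta\rangle$ for some $v$ with $v^\top\Sigma v=1$. The first claim follows from
$$u^\top G(\eta)u=\sum_j\frac{(\Sigma v)_j^2}{q_j}\ge\frac{|\Sigma v|^2}{\max_jq_j}\ge\frac\sigma{\max_jq_j}.$$

For the second claim, split the classes into $b=k/s$ blocks of size $s$. An observation reveals its block, together with the marker panel of Example 1 for the $s$ classes of that block. Then $\Sigma$ is block diagonal, and $\sigma=1/(4bs^2)=1/(4ks)$.

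The score has $b-1$ coordinates that depend only on the block. Since $G\preceq I$, they contribute at most $b-1$ to $\operatorname{tr}G$. The remaining coordinates are $\sqrt b\,\mathbf 1\{\text{block }i\}\,\Pi\xi$, for $i=1,\dots,b$.

For a bin $j$ of positive mass, let $a_{ji}=\mathbb E[h_j\mid\text{block }i]$ and $a_j=\sum_ia_{ji}$. By (4), the contribution of this bin on the remaining coordinates is at most
$$\frac2{a_j}\sum_ia_{ji}^2\log\frac1{a_{ji}}\le2\max_i\,a_{ji}\log\frac1{a_{ji}}\le2a_j\log s+\frac2s.$$
The last step uses $a\log(1/a)\le a\log s+1/s$. There are $k$ bins and $\sum_ja_j=b$, so
$$\operatorname{tr}G\le b(3+2\log s).$$
Inequality (1) gives $\mathrm{vol}(h)\ge s/(6+4\log s)$. ∎
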